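# Fundamental Limits and Dissipation Tradeoffs in Autocatalytic Pathways with Reversible Intermediate Reactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the hard limits of an autocatalytic pathway depend on the free energy it dissipates. We consider networks of first-order, detailed-balanced intermediate reactions with one entry, one exit and otherwise arbitrary topology. Every route contains at least $n$ intermediates, each turns over at rate at most $K$, and their reactions dissipate at most $\sigma k_BT$ per molecule. First, we determine exactly the largest possible real unstable zero, which is attained by an explicit chain. When the product does not inhibit the last reaction, it follows that the optimal local $\mathcal L_2$-gain obeys $\gamma^*K\sigma\ge 2\alpha(n-1)^2$, where $\alpha$ is the investment per unit of net product. The constant is best possible. For $\alpha=1$ we obtain the exact least gain whenever $\sigma\le24$ or $n\le28$. Finally, with inhibition of strength $g>0$, the infimum of the gain over sufficiently long pathways is $1/g$, while the output energy after a demand step still grows at least quadratically in $n$.

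## I. Introduction

An autocatalytic pathway must spend some of its product in order to make more. Glycolysis, for instance, invests $\alpha$ units of ATP at phosphofructokinase (PFK) and recovers $\alpha+1$ units at pyruvate kinase (PK). The investment creates an unstable zero, which limits every regulator acting on PFK [1], [2]. For a chain of $n$ irreversible reactions with rate constant $K$ and no feedback on PK, Siami, Motee, Buzi, Bamieh, Khammash and Doyle [1, Theorem 3] prove that the optimal disturbance gain satisfies

$$\gamma^*\ge\mathbf\Gamma_0:=\frac1{K(\rho^{1/n}-1)},\qquad \rho:=\frac{\alpha+1}{\alpha}.$$

This limit grows linearly in $n$.

Several related limits are known. Reference [3] examines how size, reversibility and consumption of intermediates affect performance, [4] studies the effect of buffering, [5] bounds autocatalytic growth rates by stoichiometric and kinetic data, and [6] shows how small driving forces raise the enzyme cost of a steady flux.

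The closest mathematical work is Virág's study of fast reversible random walks [7]. In the present notation, his Theorem 1(b) bounds the mean transit time by the quantity $\tau_0$ in (12), and his Proposition 3 bounds its Laplace transform by that of a biased walk on the integers. Inserted in Lemma 1 below, the latter already gives order $n^2$ at fixed dissipation. However, the resulting limit stays finite as the dissipation tends to zero, whereas the true limit diverges.

An irreversible step dissipates an unbounded amount of free energy, while a real pathway shares a fixed amount among its steps. Our goal is to find how far the limit of [1] can be raised once this budget is imposed. First, we construct a chain whose unstable zero is given by a scalar recursion (Section III). Then, we prove that no first-order, detailed-balanced network with the same length, turnover and dissipation constraints has a larger real zero (Section IV). This solves exactly the extremal problem for the Laplace transform that [7] bounds. Without feedback on PK and for fixed $\alpha$, the least gain is therefore of order $(n+n^2/\sigma)/K$, and $\mathbf\Gamma_0$ is the limit of our bound as $\sigma\to\infty$.

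## II. Reversible Autocatalytic Pathway Model

### A. Network Model

We keep the PFK, PK and consumption reactions of [1] and connect the intermediates $x_1,\dots,x_m$ by first-order reactions:

$$
\begin{aligned}
\dot x_i&=\sum_j(k_{ji}x_j-k_{ij}x_i)+\mathbb 1_{i=1}\,y^au-\mathbb 1_{i=m}R_{\rm PK},\\
\dot y&=(\alpha+1)R_{\rm PK}-\alpha y^au-(1+\delta),\qquad R_{\rm PK}=\frac{2kx_m}{1+y^{2g}}.
\end{aligned}\tag{1}
$$

Here $y$ is ATP, $u$ is the control, $\delta$ perturbs the demand, $\alpha,k>0$, and $g\ge0$ is the strength of the feedback on PK. The pairs $\{i,j\}$ with $k_{ij}>0$ are the edges of a connected graph, and each edge runs in both directions.

Let $M_{ji}=k_{ij}$ for $j\ne i$ and $M_{ii}=-\sum_jk_{ij}-k\mathbb 1_{i=m}$. The matrix $M$ is Hurwitz. The equilibrium of interest is $y=u=1$, $x^*=-M^{-1}e_1$, and it has unit flux $kx_m^*=1$.

**Assumption 1.** For given $K,\sigma>0$ and $n\ge2$:

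1. Every path from $1$ to $m$ has at least $n$ vertices.
2. Every turnover rate satisfies $-M_{ii}\le K$.
3. There are $\pi_i>0$ with $C_{ij}:=\pi_ik_{ij}=\pi_jk_{ji}$, normalized by $k\pi_m=1$.
4. The activities $q_i=x_i^*/\pi_i$ satisfy $\ln q_1\le\sigma$.

We denote this class of networks by $\mathcal N$. Since $q_m=1$, the number $\ln q_1$ is the drop in chemical potential from entry to exit, in units of $k_BT$. We call it the *dissipation*.

Let $\mathcal E(f,f')=\sum_{\{i,j\}}C_{ij}(f_i-f_j)(f'_i-f'_j)$. The equilibrium equations say that $\mathcal E(q,f)=f_1-f_m$ for every vector $f$. Thus $\mathcal E(q,q)=q_1-1$, and the Cauchy–Schwarz inequality gives

$$(f_1-f_m)^2\le(e^\sigma-1)\,\mathcal E(f,f).\tag{2}$$

### B. Performance Measures

We allow all smooth state feedbacks that preserve the equilibrium and make the closed-loop Jacobian Hurwitz.

*1) $\mathcal L_2$-gain.* Let $\gamma^*$ be the infimum of all $\gamma$ for which some feedback achieves $\int_0^T(y-1)^2dt\le\gamma^2\int_0^T\delta^2dt$ along all trajectories that start at the equilibrium and stay in some neighborhood of it. For a fixed feedback, this local gain equals the $\mathcal H_\infty$ norm of the linearized closed loop [8].

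*2) Total output energy.* Let $\delta=0$, $y(0)=1$ and $x(0)=(1+\epsilon)x^*$. This describes a step in demand from $1+\epsilon$ to $1$. Let $E^*$ be the infimum over feedbacks of $\lim_{\epsilon\to0}\epsilon^{-2}\int_0^\infty(y-1)^2dt$.

Both measures depend only on the linearization.

### C. Limits Imposed by the Zero-Dynamics

The function $G(s)=ke_m^{\rm T}(sI-M)^{-1}e_1$ is the Laplace transform of the time a molecule takes to cross the network. It decreases from $1$ to $0$ on $[0,\infty)$, so there is a unique $\lambda>0$ with $\rho G(\lambda)=1$. We call $\lambda$ the *growth rate*. Define

$$A_0=M+\rho ke_1e_m^{\rm T},\qquad v^{\rm T}=(\alpha+1)ke_m^{\rm T}(\lambda I-M)^{-1},\qquad \mu=\lambda+g(\alpha+1-v_m).$$

Then $v_1=\alpha$ and $v^{\rm T}A_0=\lambda v^{\rm T}$. Since $\det(sI-A_0)=\det(sI-M)(1-\rho G(s))$, the eigenvalue $\lambda$ is simple. We call a network *single-mode* if $\lambda$ is the only eigenvalue of $A_0$ in the closed right half-plane.

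The next lemma is the standard zero-dynamics argument [1], [9], [10], adapted to (1).

**Lemma 1.** Every network in $\mathcal N$ satisfies

$$\gamma^*\ge\frac1\mu,\qquad E^*\ge\frac2{\lambda\mu^2},\tag{3}$$

with equality in both if it is single-mode. Moreover,

$$\lambda\le\mu\le g+\lambda\Big(1-\frac{g\alpha(n-1)}K\Big).\tag{4}$$

*Proof.* Let $\bar x,\bar y,\bar u$ be the deviations of $x,y,y^au$. With $\xi=\bar x+e_1\bar y/\alpha$ and $z=v^{\rm T}\xi$, linearization gives

$$\dot\xi=A_0\xi+b\bar y-e_1\delta/\alpha,\qquad \dot z=\lambda z-\mu\bar y-\delta,$$

where $b=g(e_m-\rho e_1)-A_0e_1/\alpha$. By the second equation, every stable closed-loop transfer function from $\delta$ to $\bar y$ equals $-1/\mu$ at $s=\lambda$. This proves the first bound.

For the demand step, $z(0)=\epsilon v^{\rm T}x^*=\epsilon(\alpha+1)(1-G(\lambda))/\lambda=\epsilon/\lambda$. Stability forces $\mu\int_0^\infty e^{-\lambda t}\bar y\,dt=z(0)$, and Cauchy–Schwarz gives the second bound.

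Suppose the network is single-mode. Take $r>\lambda/\mu$, $\eta=\bar y-rz$ and $\bar u=h\eta$. The matrix $A_0+rbv^{\rm T}$ has the spectrum of $A_0$ with $\lambda$ replaced by $\lambda-r\mu$, so it is Hurwitz. Also, $\dot\eta+\alpha h\eta$ is a linear function of $(\xi,\eta,\delta)$ that does not depend on $h$. By the small-gain theorem the loop is stable for large $h$. Its gain from $\delta$ to $\eta$ is $O(1/h)$, and its free response has $\|\eta\|_2=O(h^{-1/2})$. Since

$$\dot z=-(r\mu-\lambda)z-\mu\eta-\delta,\qquad \bar y=rz+\eta,$$

the gain tends to $r/(r\mu-\lambda)$ and the energy to $r^2z(0)^2/(2(r\mu-\lambda))$ as $h\to\infty$. Letting $r\to\infty$ and choosing $r=2\lambda/\mu$, respectively, gives equality in (3).

Finally, $v_i/(\alpha+1)$ is the Laplace transform at $\lambda$ of the exit time from species $i$, so $0<v_i<\alpha+1$. For $i\ne m$ we have $(\lambda+\sum_jk_{ij})v_i=\sum_jk_{ij}v_j$. Hence some neighbor has $v_j\ge(1+\lambda/K)v_i$. Following such neighbors from $1$ must end at $m$, after at least $n-1$ steps. Thus $v_m\ge\alpha(1+(n-1)\lambda/K)$, which proves (4). ∎

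## III. Autocatalytic Pathways With a Chain of Reversible Reactions

A *chain* has $m=n$ and edges $\{l,l+1\}$ for $1\le l<n$.

### A. The Hard Limit Function

For $c>1$ and $\beta>0$, consider the recursion

$$p_1=1,\qquad p_{l+1}=1+\beta-\frac{c^2\beta(1+\beta)}{p_l+\beta}.\tag{5}$$

**Lemma 2.** For all $\alpha,\sigma>0$ and $n\ge2$, there are $c>1$ and $\beta>0$ such that $1=p_1>\dots>p_n>0$ and

$$\rho=\frac c{p_n}\prod_{l=1}^{n-1}\frac{c(1+\beta)}{p_l+\beta},\qquad e^\sigma=\prod_{l=1}^{n-1}\frac{p_l+\beta}{1+\beta-p_{l+1}}.\tag{6}$$

*Proof.* Fix $\beta$. At $c=1$ all $p_l$ equal $1$. The map in (5) increases in $p_l$ and decreases in $c$, and $p_2=1+\beta-c^2\beta<1$ for $c>1$. So, while they remain positive, the $p_l$ decrease in $l$, and for $l\ge2$ they decrease in $c$. They are all positive on a bounded interval $1<c<c_\beta$, and $p_n\to0$ as $c\to c_\beta$.

On this interval the first expression in (6) increases strictly from $1$ to $\infty$. It therefore equals $\rho$ at a unique $c(\beta)$, which is continuous in $\beta$ and satisfies $c^n<\rho$.

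Along this curve, all $p_l$ tend to $1$ as $\beta\to0$, so the second product tends to $\infty$. As $\beta\to\infty$ it tends to $1$, because $0<p_l\le1$. Hence it takes the value $e^\sigma$. ∎

Fix such a pair and define the *hard limit function*

$$\mathbf\Gamma=\mathbf\Gamma(\alpha,K,\sigma,n):=\frac1{K(c-1)}.$$

Theorem 2 will show that this value does not depend on the pair chosen.

Put $\kappa=(c^2-1)\beta(1+\beta)$, $P_l=p_l^2-p_l+\kappa$ and $\Delta_l=p_l-p_{l+1}$. Expanding (5) gives

$$P_l=\Delta_l(p_l+\beta),\qquad P_{l+1}=\Delta_l(1+\beta-p_{l+1}).\tag{7}$$

In particular all $P_l$ are positive, and the second product in (6) telescopes to $e^\sigma=\kappa/P_n$. With $\theta:=P_n/p_n$, this reads

$$e^\sigma-1=(1-p_n)/\theta.\tag{8}$$

**Theorem 1.** Let $C_0=0$, $C_n=1$, $C_l=\theta/\Delta_l$ for $1\le l<n$, and $\pi_l=(C_{l-1}+C_l)/K$. The *extremal chain*, with rate constants

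$$k_{l,l+1}=C_l/\pi_l,\qquad k_{l+1,l}=C_l/\pi_{l+1},\qquad k=1/\pi_n,$$

belongs to $\mathcal N$ and has growth rate $1/\mathbf\Gamma$.

*Proof.* Every turnover rate equals $K$. Unit flux gives $q_1-1=\sum_{l=1}^{n-1}1/C_l=(1-p_n)/\theta$, so the dissipation is $\sigma$ by (8).

Define positive numbers by $\hat U_n=1$, $\hat U_l/\hat U_{l+1}=(p_l+\beta)/(c\beta)$ and $\hat w_l=P_l/(c\hat U_l)$. By (5) and (7),

$$c\hat U_l\hat w_l=P_l,\qquad \hat U_l\hat w_{l+1}=(1+\beta)\Delta_l,\qquad \hat U_{l+1}\hat w_l=\beta\Delta_l.\tag{9}$$

Thus $\hat w_{l+1}/\hat w_l=c(1+\beta)/(p_l+\beta)$ and $\theta/\hat w_n=c/p_n$. The first equation of (6) becomes

$$\theta/\hat w_1=\rho.\tag{10}$$

Set $\hat U_{n+1}=0$. From (7) and (9),

$$C_l(c\hat U_l-\hat U_{l+1})=\frac{\theta p_l}{\hat w_l}\quad(1\le l\le n),\qquad C_{l-1}(\hat U_{l-1}-c\hat U_l)=\frac{\theta p_l}{\hat w_l}\quad(2\le l\le n).$$

Subtracting shows that $X_l=\pi_l\hat U_l$ solves $(sI-M)X=\rho e_1$ at $s=K(c-1)$. Since $kX_n=1$, we get $G(s)=1/\rho$. ∎

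### B. Transit Times and Single-Mode Chains

For any chain, $M$ is tridiagonal and similar to a symmetric matrix. Hence

$$G(s)=\prod_{l=1}^n\frac1{1+sT_l},\qquad T_l>0,\qquad \tau:=\sum_lT_l=-G'(0)=\sum_lx_l^*.\tag{11}$$

Let $A_l=\ln(q_l/q_{l+1})>0$. The two one-way fluxes on edge $l$ have difference $1$ and ratio $e^{A_l}$, so their sum is $\coth(A_l/2)$. For a chain in $\mathcal N$, the turnover bound gives $K\tau\ge1+\sum_l\coth(A_l/2)$. By convexity,

$$\tau\ge\tau_0:=\frac1K\Big(1+(n-1)\coth\frac\sigma{2(n-1)}\Big).\tag{12}$$

Equality holds for the *uniform chain*, in which all $A_l$ equal $\sigma/(n-1)$ and all turnover rates equal $K$.

**Lemma 3.** Every chain in $\mathcal N$ is single-mode if

$$\sigma\le\frac{8\pi^2}{\rho^2-1}-2,\qquad\text{or}\qquad n\le4,\qquad\text{or}\qquad \rho\cos^n(2\pi/n)<1.\tag{13}$$

The proof uses a first-passage uncertainty relation of the kind in [11], and the classical secant argument [12].

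*Proof.* Let $\tau_l$ be the mean remaining transit time from species $l$, so that $\tau_1=\tau$. Along the path of one molecule, elapsed time plus mean remaining time is a martingale whose final value is the transit time. Its variance is the expected sum of its squared jumps. The expected number of jumps from $i$ to $j$ is $x_i^*k_{ij}$. By (11) and Cauchy–Schwarz,

$$\sum_lT_l^2=\tau_n^2+\sum_{l<n}\coth\frac{A_l}2\,(\tau_l-\tau_{l+1})^2\ge\frac{\tau^2}{1+\sum_l\tanh(A_l/2)}\ge\frac{2\tau^2}{\sigma+2}.$$

If the chain is not single-mode, then $\prod_l(1+sT_l)=\rho$ for some $s$ with $\operatorname{Re}s\ge0$ and $\omega=\operatorname{Im}s>0$. The angles $\phi_l=\arg(1+sT_l)$ lie in $(0,\pi/2)$ and sum to at least $2\pi$. Since $\phi_l<\omega T_l$, we have $\omega\tau>2\pi$ and

$$\rho^2\ge1+\omega^2\sum_lT_l^2>1+\frac{8\pi^2}{\sigma+2}.$$

The angle sum also forces $n\ge5$. Finally, $|1+sT_l|\ge\sec\phi_l$, so convexity of $\ln\sec$ gives $\rho\ge\sec^n(2\pi/n)$. All three conditions in (13) therefore fail. ∎

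For $\alpha=1$, condition (13) holds whenever $\sigma\le24$ or $n\le28$.

## IV. General Autocatalytic Pathways

### A. The Largest Growth Rate

We now compare an arbitrary network with the extremal chain. We test its equations against a power of their own solution, weighted by distance from the entry, in the spirit of Davies' method [13]. The weights (9) make the comparison exact.

Let $\nu=\sqrt{\max(1-4\kappa,0)}\in[0,1)$ and $\hat f_l=p_l-(1+\nu)/2$.

**Lemma 4.** Let $l,l'\in\{1,\dots,n\}$ with $|l-l'|\le1$, and let $t,t'\in\mathbb R$. Put

$$U=\hat U_le^{(1+\nu)t},\qquad w=\hat w_le^{(1-\nu)t},\qquad f=\hat f_le^t,\tag{14}$$

and define $U',w',f'$ from $(l',t')$ in the same way. Then

$$c(Uw+U'w')-Uw'-U'w\ge(f-f')^2.$$

*Proof.* By symmetry assume $l'\ge l$. Let $\zeta=t-t'$ and $N_l=P_l-\hat f_l^2$. By (9), the left side minus the right side, divided by $e^{t+t'}$, is

$$D(\zeta)=N_le^\zeta+N_{l'}e^{-\zeta}+2\hat f_l\hat f_{l'}-B_+e^{\nu\zeta}-B_-e^{-\nu\zeta}.$$

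If $l'=l+1$, then $B_+=(1+\beta)\Delta_l$ and $B_-=\beta\Delta_l$. If $l'=l$, then $B_\pm=P_l/c$, and we replace both by $P_l$, which only lowers $D$.

If $\kappa\ge1/4$, then $\nu=0$ and $N_l=\kappa-1/4\ge0$ for all $l$.

If $\kappa<1/4$, then $P_l=\hat f_l(\hat f_l+\nu)$, so $N_l=\nu\hat f_l$. In this case $(1+\nu)/2$ is a fixed point of the increasing map (5) and lies below $p_1$. Hence $0<\hat f_l\le(1-\nu)/2$.

By (7), $P_l+P_{l+1}=(1+2\beta)\Delta_l+\Delta_l^2$, and in both cases $N_l-N_{l+1}=\nu\Delta_l$. It follows that $D(0)=D'(0)=0$. Moreover,

$$Q(\zeta):=D''-\nu^2D=(1-\nu^2)(N_le^\zeta+N_{l'}e^{-\zeta})-2\nu^2\hat f_l\hat f_{l'}.$$

This is nonnegative when $\nu=0$. When $\nu>0$, the arithmetic–geometric mean inequality gives

$$Q(\zeta)\ge2\nu\sqrt{\hat f_l\hat f_{l'}}\Big(1-\nu^2-\nu\sqrt{\hat f_l\hat f_{l'}}\Big)\ge0.$$

Therefore, for either sign of $\zeta$,

$$D(\zeta)=\int_0^\zeta\frac{\sinh\nu(\zeta-r)}\nu\,Q(r)\,dr\ge0,$$

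where the kernel is read as $\zeta-r$ if $\nu=0$. ∎

**Theorem 2.** For all $\alpha,K,\sigma>0$ and $n\ge2$, the maximum of the growth rate over $\mathcal N$ is $1/\mathbf\Gamma(\alpha,K,\sigma,n)$.

*Proof.* Take any network in $\mathcal N$ and let $s=K(c-1)$. The vector $X=(sI-M)^{-1}e_1$ is positive. The numbers $U_i=X_i/(\pi_iG(s))$ satisfy $U_m=1$ and, for every vector $w$,

$$\frac{w_1}{G(s)}=w_m+\mathcal E(U,w)+s\sum_i\pi_iU_iw_i.$$

The turnover bound says $K\pi_i\ge\sum_jC_{ij}+\mathbb 1_{i=m}$. For positive $w$ it follows that

$$\frac{w_1}{G(s)}\ge cw_m+\sum_{\{i,j\}}C_{ij}\big[c(U_iw_i+U_jw_j)-U_iw_j-U_jw_i\big].\tag{15}$$

Assign to species $i$ the level $l(i)=\min\{1+\operatorname{dist}(1,i),\,n\}$. Adjacent species have levels that differ by at most one, and $l(1)=1$, $l(m)=n$. Define $t_i$ by $U_i=\hat U_{l(i)}e^{(1+\nu)t_i}$, and then define $w_i$ and $f_i$ by (14). Since $t_m=0$,

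$$cw_m=\theta p_n,\qquad f_m=p_n-\frac{1+\nu}2,\qquad f_1=\frac{1-\nu}2e^{t_1}.$$

Apply Lemma 4 to every edge in (15), and then use (2) and (8):

$$
\begin{aligned}
\frac{w_1}{G(s)}&\ge\theta p_n+\mathcal E(f,f)\ \ge\ \theta p_n+\theta\,\frac{(f_1-f_m)^2}{1-p_n}\\
&\ge\theta\big[p_n+2(f_1-f_m)-(1-p_n)\big]\\
&=\theta\big[(1-\nu)e^{t_1}+\nu\big]\ \ge\ \theta e^{(1-\nu)t_1}.
\end{aligned}
$$

The last step is convexity of the exponential. By (10), the final expression equals $\rho w_1$. Thus $G(s)\le1/\rho$, and so $\lambda\le s=1/\mathbf\Gamma$. Theorem 1 shows that this value is attained. ∎

Parallel routes, cycles and side pools therefore cannot raise the growth rate above that of the extremal chain, however many species they use.

### B. $\mathcal L_2$-Gain Disturbance Attenuation

**Theorem 3.** Consider (1) with $g=0$. Then

$$\alpha\tau_0\ \le\ \mathbf\Gamma\ \le\ \inf_{\mathcal N}\gamma^*\ \le\ (\alpha+1)\tau_0.\tag{16}$$

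If (13) holds, the extremal chain has $\gamma^*=\mathbf\Gamma$. For all parameters, every network in $\mathcal N$ satisfies

$$\gamma^*K\sigma\ \ge\ 2\alpha(n-1)^2,\tag{17}$$

and for no $\alpha$ and $n$ can the right side be replaced by a larger constant. Finally, $\mathbf\Gamma>\mathbf\Gamma_0$, and $\mathbf\Gamma\to\mathbf\Gamma_0$ as $\sigma\to\infty$.

*Proof.* Since $\mu=\lambda$, Lemma 1 and Theorem 2 give $\gamma^*\ge\mathbf\Gamma$. Under (13), equality for the extremal chain follows from Lemmas 1 and 3.

For any chain, (11) gives

$$1+\lambda\tau\le\rho\le(1+\lambda\tau/n)^n.\tag{18}$$

The left inequality for the extremal chain, together with (12), yields $\mathbf\Gamma\ge\alpha\tau_0$. Then (17) follows from $\coth r\ge1/r$.

For the upper bound in (16), take the uniform chain and put $S=\bar y+(\alpha+1)\sum_l\bar x_l$. Then $\dot S=\bar u-\delta$. The feedback $\bar u=-hS$ with $h>0$ is stabilizing, and it gives $\|S\|_2\le\|\delta\|_2/h$ and $\|\bar u\|_2\le\|\delta\|_2$. The impulse response from $\bar u$ to $\sum_l\bar x_l$ is nonnegative and has integral $\tau_0$. Hence the gain is at most $1/h+(\alpha+1)\tau_0$, and we let $h\to\infty$.

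To see that (17) is sharp, let $\sigma\to0$ in the uniform chain. Then $k\to0$, while the other rate constants have positive limits. Both $M$ and $A_0$ tend to the matrix of a closed chain, which has a simple zero eigenvalue and $n-1$ negative ones. So the chain is eventually single-mode, $\lambda\to0$, and all but one of the $T_l$ stay bounded. From $\prod_l(1+\lambda T_l)=\rho$ we get $\lambda\tau_0\to1/\alpha$. Thus $\gamma^*K\sigma\to2\alpha(n-1)^2$.

Lastly, $c^n<\rho$ gives $\mathbf\Gamma>\mathbf\Gamma_0$. Theorem 2 and the right inequality of (18) for the uniform chain give $\mathbf\Gamma\le\mathbf\Gamma_0K\tau_0/n$. As $\sigma\to\infty$, $K\tau_0\to n$. ∎

Inequality (17) is a tradeoff among fragility, catalytic speed and dissipation. Since $K\tau_0$ is of order $n+n^2/\sigma$, a pathway with $g=0$ and fixed $\alpha,K$ can keep the linear growth found in [1] only if its dissipation grows at least in proportion to its length.

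Feedback on PK changes the answer.

**Theorem 4.** For $g>0$, every network in $\mathcal N$ has $\gamma^*\ge\mathbf\Gamma/(1+g\mathbf\Gamma)$. If $g\alpha(n-1)\ge K$, then $\inf_{\mathcal N}\gamma^*=1/g$.

*Proof.* By (4) and Theorem 2, $\mu\le g+1/\mathbf\Gamma$. Under the stated condition, (4) gives $\mu\le g$. Both lower bounds follow from (3).

For the converse, take a chain in $\mathcal N$ and let $k\to0$ with the other rate constants fixed. The $C_{ij}$ increase, so the dissipation decreases and the chain stays in $\mathcal N$. As in the previous proof, it is eventually single-mode and $\lambda\to0$. The left eigenvector $v$ tends to $(\alpha,\dots,\alpha)^{\rm T}$. Hence $\gamma^*=1/\mu\to1/g$. ∎

So for fixed $g>0$, no lower bound on the gain that diverges with $n$ can hold throughout $\mathcal N$. The chains in the proof avoid such a bound by storing a large pool of intermediates behind PK.

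### C. Total Output Energy

**Theorem 5.** For all $g\ge0$, every network in $\mathcal N$ satisfies

$$E^*\ge\frac{2\mathbf\Gamma^3}{(1+g\mathbf\Gamma)^2}.$$

If $g=0$ and (13) holds, the extremal chain attains this bound.

*Proof.* By (3) and (4), $E^*\ge2/(\lambda(\lambda+g)^2)$. This expression decreases in $\lambda$, so Theorem 2 gives the bound. The equality case follows from Lemmas 1 and 3. ∎

At fixed $\alpha$, $K$ and $\sigma$, the energy therefore grows at least as $n^6$ when $g=0$, and at least as $n^2$ for each fixed $g>0$.

## V. Examples

In both examples $g=0$.

**Example 1.** For $n=2$, equations (6) give $c^2=1+(1-e^{-\sigma})/\alpha$. The least gain over $\mathcal N$ is thus

$$\mathbf\Gamma=\frac1{K\big(\sqrt{1+(1-e^{-\sigma})/\alpha}-1\big)}.$$

For $\alpha=1$, $n=6$ and $\sigma=2$, a numerical solution of (6) gives $\beta\approx1.31$ and $c\approx1.0318$. The least gain is about $31.5/K$, compared with $\mathbf\Gamma_0\approx8.2/K$.

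**Example 2.** The gain bound extends to chains of saturable enzymes. Let reaction $l$ have net rate

$$\frac{k_l^+x_l-k_l^-x_{l+1}}{D_l(x_l,x_{l+1})},$$

where $k_l^\pm>0$ and $D_l$ is smooth, positive and nondecreasing in both arguments. This includes reversible Michaelis–Menten kinetics. Consider a positive equilibrium with unit flux, backward fluxes $F_l=k_l^-x^*_{l+1}/D_l$, and dissipation $\sum_l\ln(1+1/F_l)\le\sigma$.

The linearization is that of a first-order chain with constants $\tilde k_l^+\le k_l^+/D_l$ and $\tilde k_l^-\ge k_l^-/D_l$. Assume that these are positive and obey the turnover bound. The unit-flux equilibrium $\tilde x$ of this first-order chain satisfies $\tilde x_n=x_n^*$ and $\tilde k_l^+\tilde x_l=1+\tilde k_l^-\tilde x_{l+1}$.

Backward induction gives $\tilde x_l\ge x_l^*$. Its backward fluxes are therefore at least $F_l$, and its dissipation is at most $\sigma$. It belongs to $\mathcal N$, so the saturable chain also has $\gamma^*\ge\mathbf\Gamma$.

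## VI. Conclusion

We have determined the largest growth rate of a first-order, detailed-balanced autocatalytic network with prescribed length, turnover rate and dissipation. Without feedback on PK, a fixed free-energy budget raises the hard limit of [1] from linear to quadratic in the length. The new limit is exact under (13), and within a factor $1+1/\alpha$ of the least gain otherwise. Feedback on PK can keep the gain bounded as the length grows, but it cannot do so for the output energy after a demand step. The exact least gain outside (13), where further unstable zeros may appear, is not determined here.
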